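\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\F}{\mathcal F}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Fit Once, Pool at Will: Optimal Refit-Free Surrogates for Clustered Transfer Residual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When training data come from many sources, deciding which of them to pool seems to require one model fit per candidate cluster. Clustered Transfer Residual Learning (CTRL) avoids these fits by scoring a weighted average of source-specific models. Jain et al.\ justified this shortcut, up to an $o_p(1)$ error, for trees with fixed splits and vanishing covariate shift. This paper removes both restrictions and determines how accurate such shortcuts can be. For $M$ sources, any linear or kernel least-squares learner, and covariate shift of any size $\kappa$, we build $\binom{M+k-1}{k}$ models whose convex combinations reproduce every pooled fit to within
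$\frac{\kappa-1}{2\sqrt\kappa}\bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\bigr)^{k-1}$
times the dispersion of the source fits. The bound holds in finite samples, and $k=1$ is the CTRL average. The constant is exactly optimal as $M\to\infty$: no combination of $o(M^{k+1})$ stored models with data-independent coefficients does better. Data-dependent coefficients can improve the exponential rate in $k$ by at most a factor $\pi/2$. With convex constraints or penalties, the optimal error decays only as $k^{-1/2}$, and we determine it up to absolute constants in both $k$ and $\kappa$. Trees that choose their own splits can require exponentially many stored models.
\end{abstract}

\maketitle

\section{Introduction}
Prediction problems in policy and medicine rarely come with one homogeneous dataset. The rows are usually grouped into sources, such as regions or hospitals, and a model is wanted for each. A small source gains from borrowing rows, but only from sources that resemble it. One must therefore decide which sources to pool.

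Jain, Rothenh\"ausler, Bansak and Paulson \cite{ctrl} study this question for employment prediction in the 26 Swiss cantons. Their method, CTRL, fits a base model to all the data and then fits its residuals on a cluster chosen for the target. Each canton belongs to $2^{25}$ clusters, too many to fit one by one. CTRL instead fits each source once and scores a cluster by the weighted average of its members' fits. The main theorem of their paper \cite[Section~5]{ctrl} states that this average and the pooled fit have the same target risk up to $o_p(1)$. It assumes that the learner is constant on fixed leaves, that outcomes are bounded, and that the leaf frequencies of all sources agree in the limit.

This leaves three questions. First, what happens when the sources have different covariates? Small sources do so even under random assignment. Second, can the error be reduced by storing more models, and how many are needed? Third, for which learners does such a shortcut exist?

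We call a rule that replaces pooled fits by linear combinations of stored models a \emph{link}. We construct a hierarchy of links whose first member is the CTRL average, and we prove lower bounds that allow the stored models to be arbitrary.

\section{Contributions}
Our main result is a finite-sample version of the theorem of \cite{ctrl} for all linear learners and all amounts of shift, together with a proof that its constant cannot be improved. Table~\ref{tab} collects the bounds.

\paragraph{Novelty.} We go beyond earlier work in four ways.
\begin{enumerate}[leftmargin=14pt]
\item \textit{A link of every order.} With $O(M^k)$ fits, all pooled fits are reproduced at once, with an explicit error $\eps_k$ that decays geometrically in $k$ (Proposition~\ref{prop:main}).
\item \textit{The exact minimax error.} When coefficients do not depend on the data, as in CTRL, any error below $\eps_k$ requires order $M^{k+1}$ stored models (Proposition~\ref{prop:fixed}).
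\item \textit{A limit for all links.} Even with unrestricted access to the data, the exponential rate improves by at most a factor $\pi/2$ (Proposition~\ref{prop:any}).
\item \textit{Nonlinear learners.} We find the optimal error for convex learners up to absolute constants, and show that learned splits admit no accurate link of polynomial size (Propositions~\ref{prop:convex} and~\ref{prop:stump}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Worst-case error of a link as $M\to\infty$. Notation and normalizations are given in Sections~\ref{sec:method} and~\ref{sec:theory}.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Learner & Coefficients & Attained with & Lower bound for\\
 & & $O(M^k)$ models & $o(M^{k+1})$ models\\
\midrule
Linear & fixed & $\eps_k$ & $\eps_k$\\
Linear & any & $\eps_k$ & $\rho^{\pi(k+1)/2}/\sqrt{k+2}$\\
Convex & fixed or any & $\sqrt5\,\omega_k$ & $\omega_k/4$\\
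Stump & any & --- & $1/26$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\textit{Pooling versus averaging.} The closest work is \cite{ctrl}. Its proof also contains an exact identity with weights that vary from leaf to leaf, which relies on the leaves being fitted separately. Dobriban and Sheng \cite{ds} and Ramchandran and Mukherjee \cite{rm} compare the asymptotic risks of pooled and averaged regressions under a common linear model, the latter with shifted covariate means. Zamani, Glineur and Hendrickx \cite{zgh} characterize where the minimizer of a sum of smooth strongly convex functions can lie. The case $k=1$ of our inequality \eqref{eq:main} can be deduced from their Theorem~4.1, so we claim no priority for it. These works do not address larger collections of stored models.

\textit{Merging as a proxy for mixing.} Averages of per-dataset models are also used to choose data mixtures for large models \cite{tao,wang,hu}. Wang et al.\ \cite{wang} support this by a local expansion of the training dynamics. Hu et al.\ \cite{hu} state their guarantee in terms of the uniform error of the proxy. We ask how small that kind of error can be made for least squares.

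\textit{Polynomial expansions.} Giordano, Jordan and Broderick \cite{gjb} bound the error of Taylor expansions of an estimator in its data weights. For parametric elliptic equations, Bachmayr and Cohen \cite[Section~3]{bc} obtain geometric convergence from a Neumann series with $O(M^k)$ terms, and they show that adapted bases do much better in special geometries. Geometric convergence is thus known, and its acceleration by the heavy-ball recursion is classical \cite{polyak}. What we add is the exact constant and the lower bounds. Our upper bound combines that recursion with the Bhatia--Davis variance inequality \cite{bd} and polynomials of Bernstein--Szeg\H{o} type \cite{szego}.

\textit{Other tools.} Proposition~\ref{prop:fixed} adapts Sherstov's pattern matrix method \cite{sherstov} and uses Minsky--Papert symmetrization \cite{mp}. The spectrum computed for Proposition~\ref{prop:any} is that of a Hahn difference operator \cite{km}. Proposition~\ref{prop:convex} uses Maurey's sampling argument \cite{pisier} and a greedy Gilbert--Varshamov code. We prove the versions we need.

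\section{Methodology}\label{sec:method}
\subsection{Preliminaries}
There are $M$ sources, and source $m$ holds a fraction $\pi_m>0$ of the training rows. We write $\hat E_m$ and $\hat E_{\rm pooled}=\sum_m\pi_m\hat E_m$ for empirical means. The base model $\hat f_{\rm base}$ is arbitrary, and $R^m=Y-\hat f_{\rm base}(X,m)$.

A \emph{linear learner} consists of a finite-dimensional space $\F$ of functions and a positive semidefinite symmetric bilinear form $\Omega$ on it, possibly zero. Its loss on source $m$ is
\[
L_m(f)=\hat E_m[(R^m-f(X))^2]+\Omega(f,f).
\]
This covers trees with fixed splits, ordinary and ridge regression and, by the representer theorem, kernel ridge regression. For $w$ in the simplex $\Delta^M$, the source fits and the pooled fit are
\[
r^m\in\arg\min_{\F}L_m,\qquad f^w\in\arg\min_{\F}\sum_m w_mL_m .
\]
A cluster corresponds to weights proportional to $\pi_m$ on its members. For a target $g$ with finite second moments, the root risk is
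\[
\Risk_g(h)=\bigl(E_g[(R^g-h(X))^2]\bigr)^{1/2}.
\]
Thus $\Risk_g(f^w)^2$ is the risk of the CTRL predictor $\hat f_{\rm base}(\cdot,g)+f^w$. Here $E_g$ may be a population mean or a validation mean.

\subsection{Measuring Covariate Shift}
Define
\[
\ip fh_m=\hat E_m[fh]+\Omega(f,h),\qquad \ip fh=\sum_m\pi_m\ip fh_m .
\]
We assume that $\ip\cdot\cdot$ is an inner product on $\F$, with norm $\|\cdot\|$. Define self-adjoint operators by $\ip{A_mf}{h}=\ip fh_m$, and put $A_w=\sum_mw_mA_m$. Shift is measured by numbers $0<a\le b$ such that
\begin{equation}\label{eq:shift}
aI\preceq A_m\preceq bI\qquad\text{for all }m.
\end{equation}
Such numbers exist whenever each source fit is unique. For fixed leaves and $\Omega=0$, \eqref{eq:shift} says that $\hat P_m(L)/\hat P_{\rm pooled}(L)\in[a,b]$ for every leaf $L$. Since $\sum_m\pi_mA_m=I$, either $a<1<b$ or there is no shift. Set
\[
\kappa=\frac ba,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \eta=\frac4{(\sqrt a+\sqrt b)^2},
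\]
\[
\eps_k=\frac{2\rho^k}{1-\rho^2}=\frac{\kappa-1}{2\sqrt\kappa}\,\rho^{k-1}.
\]
The dispersion of the source fits and the coverage of the target are
\[
\sigma_w^2=\sum_mw_m\Bigl\|r^m-\sum_jw_jr^j\Bigr\|^2,\qquad
B_g=\sup_{0\ne f\in\F}\frac{E_g[f^2]}{\|f\|^2}.
\]

\subsection{Links}
A \emph{link of size $N$} stores $N$ functions $u_1,\dots,u_N$, computed from the training data in any way, and replaces $f^w$ by
\[
h^w=\sum_{j=1}^N\phi_j(w)\,u_j,\qquad \phi_j(w)\in\mathbb R .
\]
The link is \emph{fixed} if the coefficients depend only on $w$, $a$, $b$, the learner and the sample sizes. It has \emph{error at most $\eps$} on a dataset if $\|f^w-h^w\|\le\eps\sigma_w$ for all $w$. CTRL uses a fixed link of size $M$.

Algorithm~\ref{alg} builds one model for each $k$-tuple of sources by repeatedly correcting residuals. The \emph{order-$k$ link} is
\[
h_k^w=\sum_{m_1,\dots,m_k}w_{m_1}\cdots w_{m_k}\,u_{m_1\dots m_k}.
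\]
Tuples that are permutations of one another share a coefficient, so their models can be averaged. The result is a convex combination of $\binom{M+k-1}{k}$ stored models, and $h_1^w=\sum_mw_mr^m$.

\begin{algorithm}[t]
\caption{Build the Order-$k$ Link}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} residual data, order $k$, numbers $0<a\le b$
\STATE $u_m\gets r^m$ for every source $m$
\FOR{$j=1$ {\bfseries to} $k-1$}
\FOR{each tuple $(m_1,\dots,m_j)$ and each source $m$}
\STATE $u\gets u_{m_1\dots m_j}$, \quad $z\gets A_m(r^m-u)$
\IF{$j=1$}
\STATE $u_{m_1m}\gets u+z/\sqrt{ab}$
\ELSE
\STATE $u_{m_1\dots m_jm}\gets u+\eta z+\rho^2(u-u_{m_1\dots m_{j-1}})$
\ENDIF
\ENDFOR
\ENDFOR
\STATE {\bfseries return} all $u_{m_1\dots m_k}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}
We first bound the error of the order-$k$ link. The statement is deterministic, and needs neither a sampling model nor bounded outcomes.

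\begin{proposition}[Order-$k$ link to the CTRL risk]\label{prop:main}
Consider any linear learner and any $k\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=18pt]
\item Under \eqref{eq:shift}, for all $w\in\Delta^M$ and all targets $g$,
\begin{align}
\|f^w-h_k^w\|&\le\eps_k\,\sigma_w,\label{eq:main}\\
|\Risk_g(f^w)-\Risk_g(h_k^w)|&\le\sqrt{B_g}\,\eps_k\,\sigma_w.\label{eq:risk}
\end{align}
\item Without \eqref{eq:shift}, every $w$ with $aI\preceq A_w\preceq bI$ satisfies
\[
\|f^w-h_k^w\|\le k\sqrt\kappa\,\rho^{k-1}\|f^w-h_1^w\|.
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:main} gives the proof. Part (ii) covers small sources with empty leaves or singular designs, provided that the cluster as a whole is well conditioned. Part (i) gives a guarantee for cluster selection. If $\hat w$ minimizes $\Risk_g(h_k^w)$ over a finite family $W$, then applying \eqref{eq:risk} twice yields
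\[
\Risk_g(f^{\hat w})\le\min_{w\in W}\Risk_g(f^w)+2\sqrt{B_g}\,\eps_k\max_{w\in W}\sigma_w .
\]

For kernel ridge regression with $K(x,x)\le1$ and penalty $\gamma\|f\|_K^2$, we have $\gamma\|f\|_K^2\le\ip ff_m\le(1+\gamma)\|f\|_K^2$. Part (i) then holds with $\rho=1/(1+2\gamma)$ and $B_g\le1/\gamma$ on every dataset, even if the sources have disjoint supports. For fixed leaves, we recover the theorem of \cite{ctrl} and obtain a rate.

\begin{corollary}[Fixed leaves]\label{cor}
Let $\F$ consist of the functions constant on the leaves of a fixed finite partition $\mathcal L$. Let $\Omega=0$ and $|Y|,|\hat f_{\rm base}|\le C_Y$.
\begin{enumerate}[label=(\roman*),leftmargin=18pt]
\item If $\sup_m|\hat P_m(L)-P_1(L)|=o_p(1)$ and $P_1(L)>0$ for each leaf, then $\sup_{w,g}|\Risk_g(f^w)^2-\Risk_g(h_1^w)^2|=o_p(1)$.
\item Suppose that all sources and targets share leaf probabilities $P(L)\ge p_0$, and that each source has at least $n$ i.i.d.\ rows. Suppose that
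\[
\delta:=\sqrt{3\log(2M|\mathcal L|/\alpha)/(np_0)}\le1/2,
\]
and use $a=1/b=(1-\delta)/(1+\delta)$. With probability at least $1-\alpha$, for all $k$, $w$ and $g$,
\[
|\Risk_g(f^w)-\Risk_g(h_k^w)|\le8C_Y\delta^k .
\]
\end{enumerate}
\end{corollary}

For $k=1$, the bound in (ii) is comparable to the sampling error of one source's leaf means. For $k=2$ it is already of smaller order.

\subsection{Optimality}
All our lower bounds use $\Omega=0$, $\hat f_{\rm base}=0$, sources of equal size, and weights that are uniform on a cluster. The norm is then the pooled empirical $L^2$ norm, so the stored functions need not lie in $\F$. The bounds also apply to risks. Indeed, a target with the pooled covariate distribution and $R^g=f^w(X)$ has $B_g=1$ and $\Risk_g(h^w)-\Risk_g(f^w)=\|f^w-h^w\|$.

\begin{proposition}[Exact optimality among fixed links]\label{prop:fixed}
Fix $k\ge1$, $0<a<1<b$ and $0\le\eps<\eps_k$. There is $c_0>0$ such that the following holds for all large $M$. If a fixed link has error at most $\eps$ on all two-leaf datasets with binary outcomes that satisfy \eqref{eq:shift}, then its size is at least $c_0M^{k+1}$.
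\end{proposition}

See Appendix~\ref{app:fixed} for the proof. Together with Proposition~\ref{prop:main}, it shows that the minimax error of fixed links of size $N$ converges to exactly $\eps_k$ whenever
\[
\tbinom{M+k-1}{k}\le N=o(M^{k+1}).
\]
In particular, the CTRL average is asymptotically minimax among fixed links of size $o(M^2)$.

One could instead learn the coefficients, for example by stacking the stored models on each cluster's data. The next result limits what any such scheme can gain.

\begin{proposition}[Lower bound for arbitrary links]\label{prop:any}
Fix $k\ge1$ and $0<a<1<b$, and let
\[
\underline\eps_k=\frac1{\sqrt{k+2}}\prod_{\ell=1}^k\Bigl(1+\frac{(k+1)(k+2)}{(\kappa-1)\ell(\ell+1)}\Bigr)^{-1}.
\]
For every $0\le\eps<\underline\eps_k$ there is $c_0>0$ with the following property. For all large $M$, there is a linear regression dataset satisfying \eqref{eq:shift} on which every link with error at most $\eps$ has size at least $c_0M^{k+1}$. Moreover,
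\[
\underline\eps_k\ge\rho^{\pi(k+1)/2}/\sqrt{k+2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:any}. For fixed $\kappa$ and $\eps\to0$, the smallest power of $M$ that permits error $\eps$ therefore lies between $2/\pi-o(1)$ and $1+o(1)$ times $\log(1/\eps)/\log(1/\rho)$. For fixed $k$ and $\kappa\to1$, both $\eps_k$ and $\underline\eps_k$ are of order $(\kappa-1)^k$.

\subsection{Nonlinear Learners}
A \emph{convex learner} adds a convex, lower semicontinuous penalty $J:\F\to[0,\infty]$ with $J(0)=0$. Its pooled fit is
\[
\tilde f^w=\arg\min_{\F}\Bigl(\sum_mw_mL_m+J\Bigr).
\]
Examples include the lasso, the elastic net and shape-constrained regression. Let $\hat w_k$ be the empirical distribution of $k$ independent draws from $w$, and put $\tilde h_k^w=\mathbb E[\tilde f^{\hat w_k}]$. This is a fixed link of size $\binom{M+k-1}{k}$, and for $k=1$ it is again the CTRL average. Write
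\[
\tau_w^2=\sum_mw_m\hat E_m[(R^m)^2],\qquad \omega_k=\sqrt{\frac{\kappa}{a(k+\kappa)}} .
\]

\begin{proposition}[Optimal links for convex learners]\label{prop:convex}
Let $k\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=18pt]
\item Under \eqref{eq:shift}, every convex learner satisfies
$\|\tilde f^w-\tilde h_k^w\|\le\sqrt5\,\omega_k\tau_w$ for all $w$.
\item Let $a<1<b$ or $a=b=1$, and let $0\le\eps<\omega_k/4$. There is $c_0>0$ such that, for all large $M$, some convex learner and some dataset satisfying \eqref{eq:shift} have the following property. Every link with $\|\tilde f^w-h^w\|\le\eps\tau_w$ for all $w$ has size at least $c_0M^{k+1}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:convex}. The case $a=b=1$ shows that, for convex learners, the CTRL average can stay far from the pooled fit even without shift. Finally, the assumption of fixed splits in \cite{ctrl} cannot be dropped.

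\begin{proposition}[Learned splits]\label{prop:stump}
For every $M\ge2$ there is a dataset, with binary features, $|Y|\le1$ and identical covariates in all sources, for which the following holds. Let $f^w$ be a least-squares regression stump for the weights $w$. Every link with $\|f^w-h^w\|\le1/26$ for all $w$ has size greater than $2^{M-1}/(M+1)$.
\end{proposition}

The construction is given in Appendix~\ref{app:stump}.

\section{Runtime}
Algorithm~\ref{alg} needs only black-box access to the learner. To compute $A_mv$ for $v\in\F$, give each pooled row $i$ the label
\[
y_i=v(X_i)\bigl(\mathbf 1\{\text{row $i$ is in source $m$}\}/\pi_m-1\bigr),
\]
and let $f$ be the fit to these labels. The normal equations give
\[
\ip fh=\hat E_{\rm pooled}[yh]=\ip vh_m-\ip vh\qquad(h\in\F),
\]
so $A_mv=v+f$. The algorithm thus makes $M+M^2+\dots+M^k$ calls to the learner. All but the first $M$ share one design matrix, and the calls at each level can run in parallel.

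The stored models serve every target. A cluster of $s$ sources uses $\binom{s+k-1}{k}$ of them. For $M=26$, the order-2 link stores 351 models and multiplies the worst-case error of the CTRL average by $\rho$, which is about $0.17$ when $\kappa=2$.

\section{Discussion and Conclusion}
The average used by CTRL is the first member of a hierarchy that is exactly minimax among fixed links. For relative accuracy $\eps$ at a given level of shift, the worst-case number of stored models is $M^{\Theta(\log(1/\eps))}$ for linear learners and $M^{\Theta(1/\eps^2)}$ for convex learners. For learned splits it can be exponential in $M$.

Our results have limitations. We do not close the factor $\pi/2$ for linear learners with data-dependent coefficients. The hard datasets in Propositions~\ref{prop:any}--\ref{prop:stump} have a number of features that grows with $M$, exponentially in the last case. Some growth is unavoidable, because a basis for the span of the class is an exact link with data-dependent coefficients. The lower bounds concern reproducing all pooled fits, and do not exclude other ways of finding a good cluster for one target. Lastly, a link removes the refitting but not the combinatorial search over clusters, and we report no experiments.

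\appendix
\onecolumn

\section{Proof of Proposition~\ref{prop:main} and Corollary~\ref{cor}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $w$, and write $A=A_w$ and $d_j=f^w-h_j^w$. Since $L_m(f)=\ip{f-r^m}{f-r^m}_m+L_m(r^m)$, the pooled fit solves
\begin{equation}\label{eq:normal}
Af^w=\sum_mw_mA_mr^m .
\end{equation}
Draw the indices in Algorithm~\ref{alg} independently from $w$. By \eqref{eq:normal}, the mean of $z$ at level $j$ is $Ad_j$. Averaging the updates therefore gives $d_k=Q_k(A)d_1$, where
\[
Q_1=1,\qquad Q_2(t)=1-\frac t{\sqrt{ab}},\qquad Q_{j+1}(t)=(1+\rho^2-\eta t)Q_j(t)-\rho^2Q_{j-1}(t).
\]
The polynomial $Q_k$ has degree at most $k-1$, and $Q_k(0)=1$. If $a=b$, then $Q_k(A)=0$ for $k\ge2$, and $d_1=0$ under \eqref{eq:shift}, so all claims hold. Assume from now on that $a<b$.

\medskip\noindent\textit{Step 1: the polynomials.}
As $\theta$ increases from $0$ to $\pi$, the number $t=(1+\rho^2-2\rho\cos\theta)/\eta$ increases from $a$ to $b$, and $\sqrt{(b-t)(t-a)}=2\rho\sin\theta/\eta$. We claim that
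\begin{equation}\label{eq:closed}
Q_k(t)=\frac{\rho^{k-1}S_k(\theta)}{(1-\rho^2)\sin\theta},\qquad
S_k(\theta)=\sin k\theta-2\rho\sin(k-1)\theta+\rho^2\sin(k-2)\theta ,
\end{equation}
with the endpoints understood as limits. Both sides satisfy the same recurrence, because $1+\rho^2-\eta t=2\rho\cos\theta$. For $k=1$ the right side is $1$. For $k=2$ it is
\[
\frac{2\rho\cos\theta-2\rho^2}{1-\rho^2}=1-\frac{\eta t}{1-\rho^2}=1-\frac t{\sqrt{ab}},
\]
since $1-\rho^2=\eta\sqrt{ab}$. This proves \eqref{eq:closed}.

The complex number
\[
\frac{e^{i\theta}-\rho}{1-\rho e^{i\theta}}=\frac{e^{i\theta}-2\rho+\rho^2e^{-i\theta}}{\eta t}
\]
has modulus one and nonnegative imaginary part. It equals $1$ at $\theta=0$ and $-1$ at $\theta=\pi$. Let $\Phi_k(\theta)$ be its argument, taken in $[0,\pi]$, plus $(k-1)\theta$. Then $\Phi_k$ is continuous, $\Phi_k(0)=0$, $\Phi_k(\pi)=k\pi$, and $S_k=\eta t\sin\Phi_k$. Hence
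\begin{equation}\label{eq:osc}
\frac{\sqrt{(b-t)(t-a)}}{t}\,Q_k(t)=\eps_k\sin\Phi_k(\theta).
\end{equation}

\medskip\noindent\textit{Step 2: part (i).}
By \eqref{eq:shift}, $(bI-A_m)(A_m-aI)\succeq0$, that is, $A_m^2\preceq(a+b)A_m-abI$. Averaging over $m$ gives
\[
\sum_mw_m(A_m-A)^2=\sum_mw_mA_m^2-A^2\preceq(bI-A)(A-aI).
\]
By \eqref{eq:normal} and $\sum_mw_m(r^m-h_1^w)=0$, we have $Ad_1=\sum_mw_m(A_m-A)(r^m-h_1^w)$. Put $T=Q_k(A)A^{-1}$. For any unit vector $v$, Cauchy--Schwarz gives
\[
\ip v{d_k}=\sum_mw_m\ip{(A_m-A)Tv}{r^m-h_1^w}
\le\sigma_w\ip{Tv}{(bI-A)(A-aI)Tv}^{1/2}.
\]
The operator $T(bI-A)(A-aI)T$ is a function of $A$, whose spectrum lies in $[a,b]$. By \eqref{eq:osc}, its norm is at most $\eps_k^2$. This proves \eqref{eq:main}. The triangle inequality gives
\[
|\Risk_g(f^w)-\Risk_g(h_k^w)|\le(E_g[d_k^2])^{1/2}\le\sqrt{B_g}\,\|d_k\|,
\]
which proves \eqref{eq:risk}.

\medskip\noindent\textit{Step 3: part (ii).}
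The identity $d_k=Q_k(A)d_1$ did not use \eqref{eq:shift}. Since $|\sin j\theta|\le|j|\sin\theta$ for integers $j$, \eqref{eq:closed} shows that on $[a,b]$,
\[
|Q_k|\le k\rho^{k-1}\frac{(1+\rho)^2}{1-\rho^2}=k\sqrt\kappa\,\rho^{k-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
When every source has rows in every leaf, the functions $r^m$, $f^w$ and $h_1^w$ are bounded by $2C_Y$. Hence $\sigma_w\le2C_Y$, and $\Risk_g(f^w)$ and $\Risk_g(h_1^w)$ are at most $4C_Y$. Also $B_g=\max_LP_g(L)/\hat P_{\rm pooled}(L)$.

In (i), the ratios $\hat P_m(L)/\hat P_{\rm pooled}(L)$ are $1+o_p(1)$ uniformly. Take $a$ and $b$ to be the smallest and largest of them. Then $\eps_1=o_p(1)$ and $\sup_gB_g=O_p(1)$, and the claim follows from \eqref{eq:risk}.

In (ii), the multiplicative Chernoff bound gives $\Pr(|\hat P_m(L)-P(L)|>\delta P(L))\le2e^{-\delta^2np_0/3}$. With probability at least $1-\alpha$, none of these $M|\mathcal L|$ events occurs. Then \eqref{eq:shift} holds with the stated $a$ and $b$, for which $\rho=\delta$, and $B_g\le1/(1-\delta)\le2$. The right side of \eqref{eq:risk} is at most $\sqrt2\cdot\frac83\delta^k\cdot2C_Y\le8C_Y\delta^k$.
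\end{proof}

\section{Common Setup for the Lower Bounds}\label{app:setup}

Let $\nu=\min(1-a,b-1)/(b-a)\in(0,1/2]$ if $a<1<b$, and let $\nu=1/2$ if $a=b=1$. For $0\le x\le\nu$ we have $1-xb\ge a(1-x)$ and $1-xa\le b(1-x)$. Consequently,
\begin{equation}\label{eq:balance}
aI\preceq A\preceq bI\quad\Longrightarrow\quad aI\preceq\frac{I-xA}{1-x}\preceq bI .
\end{equation}

Given a cluster size $s$ that does not depend on $M$, put $q=\lfloor\nu M/s\rfloor$ and $[q]=\{1,\dots,q\}$. We call $sq$ of the sources \emph{active} and label them by pairs $(i,d)\in[s]\times[q]$. For $c\in[q]^s$, let $w_c$ be uniform on the sources $(1,c_1),\dots,(s,c_s)$.

The other sources have outcome zero and serve only to normalize the pooled design. If $\bar A$ is the average of the active operators, each inactive source is given the operator $(I-x\bar A)/(1-x)$ with $x=sq/M$. All $M$ operators then average to $I$. By \eqref{eq:balance}, the inactive sources satisfy \eqref{eq:shift} whenever the active ones do.

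\begin{lemma}\label{lem:real}
Prescribe symmetric $n\times n$ matrices $aI\preceq A_m\preceq bI$ and vectors $r^m\in\mathbb R^n$ for the active sources. These are the operators and source fits of a linear regression dataset that satisfies \eqref{eq:shift}. In it, $\|\cdot\|$ is the Euclidean norm of the coefficient vector, and $\hat E_m[(R^m)^2]=\ip{r^m}{A_mr^m}$.
\end{lemma}
\begin{proof}
Define the inactive operators as above, with $r^m=0$. Let the covariate vectors of source $m$ be the $n$ rows of $\sqrt n\,A_m^{1/2}$, and let $Y=X^\top r^m$. Then $\hat E_m[XX^\top]=A_m$ and $\hat E_{\rm pooled}[XX^\top]=I$.
\end{proof}

The next lemma is the standard bound on the width of an orthonormal system.

\begin{lemma}\label{lem:width}
Let $e_1,\dots,e_D$ be orthonormal, and suppose that $\ip{f_c}{e_{c'}}=\beta\mathbf 1\{c=c'\}$ for all $c,c'$, where $\beta>0$. If every $f_c$ is within distance $\delta$ of a subspace $V$, then $\dim V\ge(1-\delta^2/\beta^2)D$.
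\end{lemma}
\begin{proof}
Project onto the span of the $e_c$. This maps $f_c$ to $\beta e_c$ and $V$ to a subspace $V'$ of no larger dimension, and it does not increase distances. Hence $D\delta^2\ge\beta^2\sum_c\operatorname{dist}(e_c,V')^2=\beta^2(D-\dim V')$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

\begin{proof}
The constant $\eps_k$ is continuous in $(a,b)$, and narrowing $[a,b]$ only removes datasets. We may therefore assume that $a$ and $b$, and hence $\nu$, are rational.

\medskip\noindent\textit{Step 1: a function that annihilates low degrees.}
For $p\in[0,1]$, put $t=a+(b-a)p$ and
\[
F(p)=\frac{bp}t,\qquad e(p)=Q_k(t)\bigl(F(p)-p\bigr).
\]
We have $F(p)-p=(b-a)p(1-p)/t$. Since $Q_k(0)=1$, the function
\[
F(p)-e(p)=p+(b-a)p(1-p)\frac{1-Q_k(t)}t
\]
is a polynomial in $p$ of degree at most $k$. Since $(b-t)(t-a)=(b-a)^2p(1-p)$, identity \eqref{eq:osc} gives
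\[
e(p)=\eps_k\sqrt{p(1-p)}\,\sin\Phi_k(\theta).
\]
The phase $\Phi_k$ passes through $\pi/2,3\pi/2,\dots,(k-\frac12)\pi$ in this order. By continuity, there are rational points $0<p_1<\dots<p_k<1$ with
\[
(-1)^{j-1}e(p_j)>\eps\sqrt{p_j(1-p_j)} .
\]
Add the points $p_0=0$ and $p_{k+1}=1$, at which $e$ vanishes. Fix $s$ such that every $sp_j$ is an integer.

The divided-difference weights $\lambda_j=\prod_{l\ne j}(p_j-p_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $k$. Hence $|\sum_j\lambda_jF(p_j)|=\sum_j|\lambda_j|\,|e(p_j)|$, and
\[
\Gamma:=\Bigl|\sum_j\lambda_jF(p_j)\Bigr|-\eps\sum_j|\lambda_j|\sqrt{p_j(1-p_j)}>0 .
\]
Let $y$ be uniform on $\{0,1\}^s$, with $|y|$ ones. Define $\psi(y)=\lambda_j/\Pr(|y|=sp_j)$ if $|y|=sp_j$, and $\psi(y)=0$ otherwise. Given $|y|=sp$, a product of $l$ distinct coordinates has mean $\binom{sp}l/\binom sl$, which is a polynomial of degree $l$ in $p$. So $\psi$ is orthogonal to every polynomial of degree at most $k$, and its Fourier expansion has the form
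\[
\psi(y)=\sum_{T\subseteq[s],\ |T|>k}\hat\psi(T)\,(-1)^{\sum_{i\in T}y_i}.
\]
None of $s$, $\Gamma$ and $\psi$ depends on $M$.

\medskip\noindent\textit{Step 2: the datasets.}
We build one dataset for each $x\in\{0,1\}^{[s]\times[q]}$, with leaves $L$ and $L^c$. If $x_{i,d}=0$, source $(i,d)$ has a fraction $\nu a$ of its rows in $L$, with outcome $0$. If $x_{i,d}=1$, it has a fraction $\nu b$ of its rows in $L$, with outcome $1$. Each inactive source has a fraction $\nu a_0$ of its rows in $L$, where $a_0\in[a,b]$ is chosen as in Appendix~\ref{app:setup} so that $\hat P_{\rm pooled}(L)=\nu$. All remaining outcomes are $0$.

A source with frequency ratio $z\in[a,b]$ on $L$ has ratio $(1-\nu z)/(1-\nu)$ on $L^c$. This lies in $[a,b]$ by \eqref{eq:balance}, so the fractions are valid and \eqref{eq:shift} holds. Only finitely many rational fractions occur, so one sample size serves every source and every $x$. A fixed link therefore uses the same coefficients for all $x$.

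For $c\in[q]^s$, let $x_c=(x_{1,c_1},\dots,x_{s,c_s})$ and $p=|x_c|/s$. Then $f^{w_c}=F(p)\mathbf 1_L$ and $\sigma_{w_c}^2=\nu p(1-p)$. Let $G(x,c)$ be the mean of $h^{w_c}$ over the pooled rows in $L$. It has the form
\[
G(x,c)=\sum_{j=1}^N\phi_j(w_c)U_j(x).
\]
By Jensen's inequality, $\nu(F(p)-G)^2\le\|f^{w_c}-h^{w_c}\|^2$. The assumed error bound thus gives $|F(p)-G|\le\eps\sqrt{p(1-p)}$, and in particular $|G|\le1+\eps$. Take $x$ and $c$ independent and uniform. Then $x_c$ is uniform, and Step~1 yields
\begin{equation}\label{eq:corr}
\bigl|\mathbb E[\psi(x_c)G(x,c)]\bigr|\ge\Gamma .
\end{equation}

\medskip\noindent\textit{Step 3: a small link cannot satisfy \eqref{eq:corr}.}
For any function $\alpha:[q]^s\to\mathbb R$,
\[
\mathbb E_c[\alpha(c)\psi(x_c)]=\sum_{|T|>k}\ \sum_{d\in[q]^T}\hat\psi(T)\,q^{-|T|}\,\mathbb E[\alpha\mid c_T=d]\,(-1)^{\sum_{i\in T}x_{i,d_i}} .
\]
Distinct pairs $(T,d)$ give distinct characters of $x$. By Parseval's identity and Jensen's inequality,
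\begin{equation}\label{eq:pattern}
\mathbb E_x\bigl(\mathbb E_c[\alpha(c)\psi(x_c)]\bigr)^2\le\sum_{|T|>k}\hat\psi(T)^2q^{-|T|}\,\mathbb E\alpha^2\le q^{-(k+1)}\,\mathbb E\psi^2\,\mathbb E\alpha^2 .
\end{equation}
Let $\alpha_1,\dots,\alpha_{N'}$, with $N'\le N$, be an orthonormal basis of the span of the functions $c\mapsto\phi_j(w_c)$. Write $G=\sum_j\alpha_j(c)G_j(x)$, so that $\sum_j\mathbb EG_j^2=\mathbb EG^2\le(1+\eps)^2$. By \eqref{eq:corr}, \eqref{eq:pattern} and Cauchy--Schwarz,
\[
\Gamma\le\sum_j(\mathbb EG_j^2)^{1/2}\bigl(q^{-(k+1)}\mathbb E\psi^2\bigr)^{1/2}\le(1+\eps)\bigl(Nq^{-(k+1)}\mathbb E\psi^2\bigr)^{1/2}.
\]
Thus $N\ge\Gamma^2q^{k+1}/((1+\eps)^2\mathbb E\psi^2)$. Since $q=\lfloor\nu M/s\rfloor$, the claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:any}}\label{app:any}

The datasets of Appendix~\ref{app:fixed} are of no use here, since all their pooled fits lie on one line. We build a dataset in which each of order $M^{k+1}$ clusters reaches a direction of its own.

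\begin{proof}
Let $s=k+1$.

\medskip\noindent\textit{Step 1: the dataset.}
Take an orthonormal basis $e_x$ indexed by the words $x\in\{0,1,\dots,q\}^s$. Let $|x|$ be the number of nonzero letters of $x$, and let $e_0$ correspond to the zero word. If $x_i=0$, let $x^{i\to d}$ be $x$ with its $i$th letter set to $d$. For the source $m=(i,d)$, let $\Pi_m$ be the orthogonal projection onto the span of the vectors
\[
z_{x,i,d}=\sqrt{\frac{|x|+1}{s+1}}\;e_x-\sqrt{\frac{s-|x|}{s+1}}\;e_{x^{i\to d}},\qquad x_i=0 .
\]
For fixed $(i,d)$, these are unit vectors with disjoint supports. Apply Lemma~\ref{lem:real} with
\[
A_m=aI+(b-a)\Pi_m,\qquad r^m=aA_m^{-1}e_0=e_0-(1-1/\kappa)\Pi_me_0 .
\]
Since $\|\Pi_me_0\|=1/\sqrt{s+1}$, every $c\in[q]^s$ satisfies
\begin{equation}\label{eq:sigma}
\sigma_{w_c}\le\max_{i}\|r^{(i,c_i)}-e_0\|=\frac{1-1/\kappa}{\sqrt{s+1}}=:\bar\sigma .
\end{equation}
By \eqref{eq:normal}, $f^{w_c}=(I+(\kappa-1)H_c)^{-1}e_0$, where $H_c=\frac1s\sum_i\Pi_{(i,c_i)}$.

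\medskip\noindent\textit{Step 2: reduction to a path.}
The operator $H_c$ preserves the span of the $e_x$ with $x$ in the cube $\prod_i\{0,c_i\}$. After identifying this cube with $\{0,1\}^s$, it commutes with permutations of the coordinates. It therefore preserves the span of the orthonormal vectors
\[
v_j=\binom sj^{-1/2}\sum_{x\text{ in the cube},\ |x|=j}e_x,\qquad j=0,\dots,s .
\]
Note that $v_0=e_0$ and $v_s=e_c$. Let $f=\sum_jy_jv_j$, and let $x$ be a word in the cube with $|x|=j$ and $x_i=0$. Since $\binom s{j+1}=\binom sj\frac{s-j}{j+1}$,
\[
\ip{z_{x,i,c_i}}f=\sqrt{\frac{j+1}{s+1}}\binom sj^{-1/2}(y_j-y_{j+1}).
\]
There are $\binom sj(s-j)$ such pairs $(x,i)$. Hence
\[
\ip f{H_cf}=\sum_{j=0}^{s-1}\gamma_j(y_j-y_{j+1})^2,\qquad\gamma_j=\frac{(j+1)(s-j)}{s(s+1)} .
\]
In the basis $(v_j)$, the operator $H_c$ is thus a tridiagonal matrix $H$ with off-diagonal entries $-\gamma_j$. It does not depend on $c$.

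\medskip\noindent\textit{Step 3: the spectrum.}
For $0\le j\le s$,
\[
s(s+1)(Hy)_j=-j(s+1-j)(y_{j+1}-2y_j+y_{j-1})-(s-2j)(y_{j+1}-y_j),
\]
where $y_{-1}$ and $y_{s+1}$ have total coefficient zero. For $y_j=j^\ell$, the right side equals $\ell(\ell+1)j^\ell$ plus a polynomial in $j$ of lower degree. So $H$ is triangular in the basis $1,j,\dots,j^s$, and its eigenvalues are
\[
\mu_\ell=\frac{\ell(\ell+1)}{s(s+1)},\qquad\ell=0,\dots,s .
\]
Comparing factorials gives $\prod_{j=0}^{s-1}\gamma_j=(s+1)^{-1}\prod_{\ell=1}^s\mu_\ell$. By Cramer's rule for the corner entry of the inverse of a tridiagonal matrix,
\[
\beta:=\ip{f^{w_c}}{e_c}=\frac{(\kappa-1)^s\prod_j\gamma_j}{\det(I+(\kappa-1)H)}
=\frac1{s+1}\prod_{\ell=1}^s\Bigl(1+\frac1{(\kappa-1)\mu_\ell}\Bigr)^{-1}.
\]
The factor with $\ell=s$ equals $1-1/\kappa$, so $\beta=\underline\eps_k\bar\sigma$.

\medskip\noindent\textit{Step 4: counting directions.}
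The only word of the cube with no zero letter is $c$. Hence $\ip{f^{w_c}}{e_{c'}}=\beta\mathbf 1\{c=c'\}$ for all $c,c'\in[q]^s$. If a link has error at most $\eps$, then by \eqref{eq:sigma} every $f^{w_c}$ is within $\eps\bar\sigma$ of the span of the stored functions. Lemma~\ref{lem:width} gives
\[
N\ge(1-\eps^2/\underline\eps_k^2)\,q^{k+1},
\]
which proves the first claim.

\medskip\noindent\textit{Step 5: comparison with $\rho$.}
Let $\Lambda(y)=\int_0^1\log(1+y^2/t^2)\,dt$ and $y_*=(\kappa-1)^{-1/2}$. We have $1/\mu_\ell\le s^2/\ell^2$, and the integrand decreases in $t$. Therefore
\[
\sum_{\ell=1}^k\log\Bigl(1+\frac1{(\kappa-1)\mu_\ell}\Bigr)\le s\,\Lambda(y_*).
\]
Now $\Lambda(0)=0$ and $\Lambda'(y)=2\arctan(1/y)\le\pi/\sqrt{1+y^2}$, because $\varphi\le\frac\pi2\sin\varphi$ on $[0,\pi/2]$. It follows that $\Lambda(y_*)\le\pi\operatorname{arsinh}y_*=\frac\pi2\log(1/\rho)$. This proves the second claim.
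\end{proof}

\section{Proof of Proposition~\ref{prop:convex}}\label{app:convex}

\begin{proof}
As before, $r^m$ denotes the minimizer of $L_m$ without the penalty $J$. Write $\|f\|_m^2=\ip ff_m$ and $G^v(f)=\sum_mv_mA_m(r^m-f)$. The objective is strongly convex, and its minimizer is characterized by
\begin{equation}\label{eq:kkt}
2G^v(\tilde f^v)\in\partial J(\tilde f^v).
\end{equation}

\medskip\noindent\textit{Part (i).}
Let $d=\tilde f^v-\tilde f^w$. Monotonicity of $\partial J$ gives $\ip{G^v(\tilde f^v)-G^w(\tilde f^w)}d\ge0$. Since $G^v(\tilde f^v)=G^v(\tilde f^w)-A_vd$, we obtain
\[
a\|d\|\le\|G^v(\tilde f^w)-G^w(\tilde f^w)\| .
\]
For $v=\hat w_k$, the vector on the right is a centered mean of $k$ independent terms. Using $A_m^2\preceq bA_m$,
\[
\mathbb E\|\tilde f^{\hat w_k}-\tilde f^w\|^2\le\frac1{a^2k}\sum_mw_m\|A_m(r^m-\tilde f^w)\|^2\le\frac b{a^2k}\sum_mw_m\|r^m-\tilde f^w\|_m^2 .
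\]
Comparing the objective at $\tilde f^w$ and at $0$ shows that the last sum is at most $\sum_mw_m\|r^m\|_m^2$. This is at most $\tau_w^2$, because $\|r^m\|_m^2=L_m(0)-L_m(r^m)\le\hat E_m[(R^m)^2]$. By Jensen's inequality,
\[
\|\tilde f^w-\tilde h_k^w\|^2\le\frac\kappa k\cdot\frac{\tau_w^2}a .
\]

For small $k$ we need a second bound. Since $0\in\partial J(0)$, monotonicity gives $\ip{G^v(\tilde f^v)}{\tilde f^v}\ge0$, that is,
\[
\sum_mv_m\|\tilde f^v\|_m^2\le\sum_mv_m\ip{r^m}{\tilde f^v}_m .
\]
By Cauchy--Schwarz, $a\|\tilde f^v\|^2\le\tau_v^2$. As $\mathbb E\tau_{\hat w_k}^2=\tau_w^2$, both $\tilde f^w$ and $\tilde h_k^w$ have norm at most $\tau_w/\sqrt a$. Combining the two bounds,
\[
\|\tilde f^w-\tilde h_k^w\|^2\le\min\Bigl(4,\frac\kappa k\Bigr)\frac{\tau_w^2}a\le\frac{5\kappa}{k+\kappa}\cdot\frac{\tau_w^2}a=5\omega_k^2\tau_w^2 .
\]

\medskip\noindent\textit{Part (ii).}
Let $s=2k$. Greedily choose a set $\mathcal C\subseteq[q]^s$ in which any two words agree in at most $k$ positions. Each choice excludes at most $\binom{2k}{k+1}q^{k-1}\le4^kq^{k-1}$ words, so $|\mathcal C|\ge q^{k+1}/4^k$.

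Take an orthonormal basis with one vector $e_m$ for each active source and one vector $e_c$ for each $c\in\mathcal C$. Apply Lemma~\ref{lem:real} with
\[
A_m=aI+(b-a)e_me_m^\top,\qquad r^m=e_m/\sqrt b .
\]
Then $\tau_{w_c}=1$. Define
\[
\bar e_c=\frac1s\sum_ie_{(i,c_i)},\qquad t=a+\frac{b-a}s,\qquad\beta=\sqrt{\frac b{8ats}},\qquad v_c=\frac{\sqrt b}{2t}\,\bar e_c+\beta e_c .
\]
Let $J$ be zero on the convex hull of $0$ and the points $v_c$, $c\in\mathcal C$, and infinite elsewhere.

We claim that $\tilde f^{w_c}=v_c$. Since $A_{w_c}\bar e_c=t\bar e_c$ and $A_{w_c}e_c=ae_c$,
\[
G^{w_c}(v_c)=\sqrt b\,\bar e_c-A_{w_c}v_c=\frac{\sqrt b}2\,\bar e_c-a\beta e_c .
\]
Also $\|\bar e_c\|^2=1/s$, and $\ip{\bar e_c}{\bar e_{c'}}\le k/s^2=1/(2s)$ for $c'\ne c$. Therefore
\[
\ip{G^{w_c}(v_c)}{v_c}=\frac b{4ts}-a\beta^2=\frac b{8ts}>0,\qquad
\ip{G^{w_c}(v_c)}{v_{c'}}\le\frac b{8ts}.
\]
So $v_c$ maximizes $\ip{G^{w_c}(v_c)}\cdot$ over the hull. This is \eqref{eq:kkt}, and the claim follows.

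Finally, $\ip{v_c}{e_{c'}}=\beta\mathbf 1\{c=c'\}$ and
\[
\beta^2=\frac\kappa{8a(2k+\kappa-1)}\ge\frac{\omega_k^2}{16}.
\]
Lemma~\ref{lem:width} gives $N\ge(1-16\eps^2/\omega_k^2)\,q^{k+1}/4^k$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stump}}\label{app:stump}

\begin{proof}
Let $s=\lfloor M/2\rfloor$, and let $S$ range over the $D=\binom Ms\ge2^M/(M+1)$ clusters of size $s$. Take independent uniform signs $\xi_0,\xi_1,\dots,\xi_M$ and $(\zeta_S)_S$. Independently for each $S$, let the feature $X_S$ equal one of the following, with probability $1/3$ each: $\xi_0$, or $\zeta_S$, or $\xi_m$ for a uniformly chosen $m\in S$.

This experiment has finitely many equally likely outcomes. Give every source one row per outcome, with features $(X_S)_S$. In source $m$, let $Y=(\xi_0+\xi_m)/2$.

For the uniform weights $w_S$ on $S$, the loss of a function $f$ is $\mathbb E(y_S-f)^2$ plus a constant, where
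\[
y_S=\frac12\Bigl(\xi_0+\frac1s\sum_{m\in S}\xi_m\Bigr).
\]
The features are signs with mean zero, and $\mathbb Ey_S=0$. The best stump that splits on $X_{S'}$ is therefore $\mathbb E[y_SX_{S'}]\,X_{S'}$, and it lowers the loss by $\mathbb E[y_SX_{S'}]^2$. We have
\[
\mathbb E[y_SX_{S'}]=\frac16\Bigl(1+\frac{|S\cap S'|}{s^2}\Bigr),
\]
which is uniquely maximized at $S'=S$. Hence $f^{w_S}=\frac16(1+1/s)X_S$.

The $\zeta_S$ are orthonormal functions of the row, and $\ip{f^{w_S}}{\zeta_{S'}}=\beta\mathbf 1\{S=S'\}$ with $\beta=(1+1/s)/18>1/18$. Lemma~\ref{lem:width} with $\delta=1/26$ gives $N\ge(1-(18/26)^2)D>D/2$.
\end{proof}

\end{document}
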